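# Distributed Stochastic Successive Convex Approximation Converges without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether S-NEXT, the distributed stochastic successive convex approximation (SCA) method of Di Lorenzo and Scardapane, needs smooth losses. On compact feasible sets, with regular step sizes, it does not. We treat a class of Lipschitz losses that contains convex functions, definable functions, and ReLU networks differentiated by back-propagation. Each agent draws one subgradient per iteration, yet almost surely the iterates follow the best-response flow of a model built from the *whole* generalized gradient. Under a Sard condition, which holds for standard networks on finite datasets, every limit point is stationary. The main tool is a chain rule that holds uniformly over locations and scales. Four counterexamples show that the recursive averaging, the regularity of the step sizes, the fixed mixing matrix, and the restriction on the losses are all needed.

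## 1 Introduction

Many learning tasks over a network of $I$ agents take the form

$$
\min_{x\in\mathcal K}\ U(x)\triangleq F(x)+G(x),\qquad F\triangleq\sum_{i=1}^I F_i,\qquad F_i(x)\triangleq\mathbb E f_i(x,\xi),\tag{1}
$$

where the nonconvex loss $f_i$ is private to agent $i$, and both $G$ and $\mathcal K\subset\mathbb R^p$ are convex. For smooth losses, Di Lorenzo and Scardapane [1] proposed S-NEXT. Each agent tracks the network gradient by dynamic consensus and averages it recursively with weight $\rho_t$. It then solves a convex subproblem built on that average, and moves a fraction $\alpha_t$ toward the solution. They require $\alpha_t/\rho_t\to0$, so that the average can catch up with $\nabla F$, and they train networks with $\tanh$ units.

*What does the same recursion do when the losses have kinks, as they do with ReLU units?*

There are good reasons to expect failure. The input of the tracker now jumps, so the tracking error need not vanish. The average has no continuous target to catch up with. The usual two-time-scale argument shows only that it lies near *some* generalized gradient, and the best response to an arbitrary generalized gradient can point uphill.

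**Related works.** The SCA methods of [1–4] and the averaged Frank–Wolfe method of [5] assume Lipschitz gradients. Nonsmooth nonconvex stochastic methods are analyzed through differential inclusions [6] and a chain rule along curves [7, 8]. The closest result is due to Ruszczyński [9]. It covers one agent, a fixed proximal term, and a *constant* ratio $\alpha_t/\rho_t$. Unconstrained momentum methods with nonlinear updates are studied in [10], whose first version also considers separated time scales. Unconstrained decentralized methods, including gradient tracking, are studied in [11]. Example 4 below shows that the chain rule behind these works is not sufficient for S-NEXT.

Because the surrogate in S-NEXT is multiplied by $\rho_t$, its subproblem approaches a Frank–Wolfe step. With subgradients, such steps fail even on convex problems [12]. Known remedies use sets of nearby subgradients [13], randomized smoothing [14], Moreau envelopes [15], or inner loops [16]. Several of these give rates, but all change the algorithm.

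**Contributions.** We prove almost sure convergence of the unmodified S-NEXT recursion for nonsmooth nonconvex losses, and identify its limiting dynamics (Theorem 5). To our knowledge this is new already for one agent. In that case it shows that the method of [5], with one sample and one linear minimization per step and no smoothing, finds stationary points of constrained ReLU training problems.

The energy identity in Step 3 adapts the Lyapunov functions of [9, 17] and of best-response dynamics [18]. The new ingredients are Definition 1 and Lemma 3, which let us use that identity at the vanishing length scale $\alpha_t/\rho_t$. A related stability property, for gradients of definable families, appears in [19].

## 2 In-Network Stochastic Nonsmooth Optimization via SCA

Agent $i$ replaces $\nabla f_i(x,\xi)$ by an oracle $g_i(x,\xi)$, such as the output of back-propagation. The following property takes the place of smoothness.

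**Definition 1.** Let $A\subset\mathbb R^n$, let $f:A\to\mathbb R^k$ be Lipschitz, and let $J:A\to\mathbb R^{k\times n}$ be bounded. The pair $(f,J)$ is *piecewise linearizable* if, for every $\eta>0$, there is a finite partition of $A$ such that

$$
\|f(x')-f(x)-J(x)(x'-x)\|\le\eta\|x'-x\|\tag{2}
$$

whenever $x,x'$ lie in the same piece. For $k=1$ we write $J=g^T$.

The pieces are arbitrary sets, and their number may grow as $\eta\to0$. Section 3 gives examples.

We now recall S-NEXT. Write $g_i^t=g_i(x_i^t,\xi^t)$. Starting from $x_i^0\in\mathcal K$, $y_i^0=g_i^0$ and $d_i^0=Iy_i^0$, it iterates

$$
\begin{aligned}
\hat x_i^t&\in\arg\min_{z\in\mathcal K}\Big\{\rho_t\big[\tilde f_i(z;x_i^t,\xi^t)+(Iy_i^t-g_i^t)^T(z-x_i^t)\big]\\
&\qquad\qquad\quad+(1-\rho_t)(d_i^t)^T(z-x_i^t)+G(z)+\tfrac\kappa2\|z-x_i^t\|^2\Big\},\\
x_i^{t+1}&=\textstyle\sum_j w_{ij}\big[x_j^t+\alpha_t(\hat x_j^t-x_j^t)\big],\\
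y_i^{t+1}&=\textstyle\sum_j w_{ij}y_j^t+g_i^{t+1}-g_i^t,\\
d_i^{t+1}&=(1-\rho_t)d_i^t+\rho_tIy_i^{t+1}.
\end{aligned}\tag{3}
$$

Algorithm 1 of [1] is the case $\kappa=0$. We allow any $\kappa\ge0$, to cover proximal terms that are not multiplied by $\rho_t$, as in [3]. Ties are broken measurably and without using future samples.

**Assumption A.**

- **(A1)** $\mathcal K$ is nonempty, compact and convex, and $G$ is convex and Lipschitz on $\mathcal K$.
- **(A2)** The $\xi^t$ are i.i.d., $f_i$ and $g_i$ are jointly measurable, and $F_i$ is finite. For some $L$, each $f_i(\cdot,\xi)$ is $L$-Lipschitz and $\|g_i\|\le L$.
- **(A3)** For every $i$ and almost every $\xi$, the pair $(f_i(\cdot,\xi),g_i(\cdot,\xi))$ is piecewise linearizable on $\mathcal K$.
- **(A4)** Each surrogate $\tilde f_i(\cdot;x,\xi)$ is continuous, and its oscillation on $\mathcal K$ is bounded uniformly in $(x,\xi)$.

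No uniformity in $\xi$ is required in A3.

`On network topology:` We keep the fixed directed network of [1].

- **(A5)** $W=(w_{ij})$ is nonnegative and doubly stochastic, has a positive diagonal, and has a strongly connected graph.

`On step sizes:` Let $\theta_t\triangleq\alpha_t/\rho_t$.

- **(A6)** We have $\alpha_t,\rho_t\in(0,1]$, $\sum\alpha_t=\sum\rho_t=\infty$, $\sum\rho_t^2<\infty$ and $\theta_t\to0$. In addition,

$$
\rho_{t+1}/\rho_t\to1,\qquad \theta_{t+1}/\theta_t=1+o(\rho_t).\tag{4}
$$

Only (4) is added to the step-size conditions of [1]. It holds for all the power laws allowed there, namely $\alpha_t=(t+1)^{-a}$ and $\rho_t=(t+1)^{-b}$ with $1/2<b<a\le1$.

`On stationarity:` Let $h_i(x)\triangleq\mathbb Eg_i(x,\xi)$, and set

$$
D_i(x)\triangleq\operatorname{conv}\{\lim h_i(x_n):\ \mathcal K\ni x_n\to x\},\qquad D\triangleq\textstyle\sum_iD_i .
$$

The map $D$ has a closed graph and nonempty compact convex values. We call $x$ *stationary* if it minimizes $d^Tz+G(z)$ over $z\in\mathcal K$ for some $d\in D(x)$. For smooth losses this is the usual notion. If each $h_i$ selects Clarke subgradients of $F_i$, then $D\subset\sum_i\partial F_i$. Define

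$$
\Phi(z;x)\triangleq G(z)-G(x)+\tfrac\kappa2\|z-x\|^2,\qquad
\psi(x,d)\triangleq\min_{z\in\mathcal K}\{d^T(z-x)+\Phi(z;x)\},
$$

$$
\Psi(x)\triangleq\max_{d\in D(x)}\psi(x,d)=\min_{z\in\mathcal K}\Big\{\max_{d\in D(x)}d^T(z-x)+\Phi(z;x)\Big\}.\tag{5}
$$

The last equality is the minimax theorem. The function $\Psi$ is nonpositive and upper semicontinuous, and it vanishes exactly at the stationary points.

### 2.1 Analysis of S-NEXT: A step-by-step approach

We first remove the network and the noise (Step 1). We then prove a chain rule that survives magnification (Step 2), and use it to show that the fast averaging loop attains the value of the game (5) (Step 3).

`Step 1 (Tracking without continuity):` The disagreement among the $y_i^t$ need not vanish. However, it is the increment of a bounded sequence, and recursive averaging removes such increments.

Let $\bar x^t$ and $v^t$ be the network averages of $x_i^t$ and $\hat x_i^t$, so that $\bar x^{t+1}=\bar x^t+\alpha_t(v^t-\bar x^t)$. Define

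$$
h^t\triangleq\textstyle\sum_ih_i(x_i^t),\qquad m^0\triangleq h^0,\qquad m^{t+1}\triangleq(1-\rho_t)m^t+\rho_th^{t+1}.\tag{6}
$$

**Lemma 2.** *Almost surely:*

1. *$\|x_i^t-\bar x^t\|=o(\theta_t)$ for all $i$;*
2. *$d_i^t-m^t\to0$ for all $i$;*
3. *$(m^t)^T(v^t-\bar x^t)+\Phi(v^t;\bar x^t)-\psi(\bar x^t,m^t)\to0$;*
4. *if $t_n\to\infty$ and $\bar x^{t_n}\to x$, then $\operatorname{dist}(m^{t_n},D(x))\to0$.*

*Proof.* A tilde on a vector denotes the stacked deviations from the network average. Let $B=W-\frac1I\mathbf 1\mathbf 1^T$. By A5, $\|B^k\|\le C\lambda^k$ for some $\lambda\in(0,1)$. Since $\sum\rho_t=\infty$, we also have

$$
a^{t+1}=(1-\rho_t)a^t+o(\rho_t)\quad\Longrightarrow\quad a^t\to0.\tag{7}
$$

*Claim 1.* All iterates lie in $\mathcal K$, so $\tilde x^{t+1}=B\tilde x^t+O(\alpha_t)$. Thus $\|\tilde x^t\|\le b_t$ for a sequence with $b_{t+1}=\lambda b_t+C'\alpha_t$. By (4),

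$$b_{t+1}/\theta_{t+1}=(\lambda+o(1))\,b_t/\theta_t+O(\rho_t),$$

so $b_t/\theta_t\to0$.

*Claim 2.* The sequence $S^t=\sum_{k\le t}B^{t-k}\tilde g^k$, with $S^{-1}=0$, is bounded. Induction gives $\tilde y^t=S^t-S^{t-1}$. Hence $a^t=\tilde d^t-I\rho_tS^t$ satisfies

$$
a^{t+1}=(1-\rho_t)a^t-I\rho_t^2S^t+I(\rho_t-\rho_{t+1})S^{t+1}.
$$

By (4) and (7), $\tilde d^t\to0$.

Next, $\sum_iy_i^t=\sum_ig_i^t$. Thus $e^t=\frac1I\sum_id_i^t-m^t$ satisfies $e^{t+1}=(1-\rho_t)e^t+\rho_t\zeta^{t+1}$, where $\zeta^t=\sum_ig_i^t-h^t$ is a bounded martingale difference. Since $\sum\rho_t^2<\infty$, the tails $r^t=\sum_{k\ge t}\rho_k\zeta^{k+1}$ exist and tend to zero almost surely. Now apply (7) to

$$e^{t+1}+r^{t+1}=(1-\rho_t)(e^t+r^t)+\rho_tr^t .$$

*Claim 3.* The identities above show that $y_i^t$ and $d_i^t$ are bounded. By A4 and claims 1–2, the objective in (3) equals $(m^t)^T(z-\bar x^t)+\Phi(z;\bar x^t)$, up to a constant and an error that vanishes uniformly in $z$. Each $\hat x_i^t$ is therefore an $o(1)$-minimizer of this convex function, and so is their average.

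*Claim 4.* Fix $T$, and go back from $t_n$ until the sum of the $\rho_k$ first exceeds $T$. In the convex combination (6), these steps carry weight at least $1-e^{-T}$. Since $\theta_t\to0$, the corresponding $x_i^k$ tend uniformly to $x$, so the corresponding $h^k$ approach $D(x)$. By convexity, $\limsup\operatorname{dist}(m^{t_n},D(x))\le2ILe^{-T}$. Let $T\to\infty$. ∎

The rest of the analysis is deterministic and takes place on the event of Lemma 2.

`Step 2 (A chain rule at every scale):` While the average renews itself once, the iterates move only by $O(\theta_t)$. We therefore need a chain rule along paths that shrink and move at the same time.

**Lemma 3.** *(i) Let $\varepsilon_n>0$, and let $\gamma_n:[0,T]\to\mathcal K$ be measurable with finitely many values. Suppose that $(\gamma_n-\gamma_n(0))/\varepsilon_n$ converges uniformly to a Lipschitz curve $u$. Then, for each $i$,*

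$$
\frac{F_i(\gamma_n(T))-F_i(\gamma_n(0))}{\varepsilon_n}-\int_0^Th_i(\gamma_n(s))^T\dot u(s)\,ds\longrightarrow0.\tag{8}
$$

*(ii) Along any Lipschitz curve $x(\cdot)$ in $\mathcal K$, for almost every $s$, we have $\frac d{ds}F(x(s))=d^T\dot x(s)$ for all $d\in D(x(s))$.*

*Proof.* (i) By dominated convergence in $\xi$, it suffices to prove (8) for a single piecewise linearizable pair $(f,g)$. Fix $\eta>0$ and an arbitrary subsequence.

Take a partition $\{P_j\}$ satisfying (2), and refine it so that $g$ varies by at most $\eta$ on each piece. Let $c_j$ be a value of $g$ on $P_j$. Then $f(x)-c_j^Tx$ is $2\eta$-Lipschitz on $P_j$.

Put $\phi_n(s)=[f(\gamma_n(s))-f(\gamma_n(0))]/\varepsilon_n$. Uniformly in $s$ and $r$,

$$|\phi_n(s)-\phi_n(r)|\le L\|u(s)-u(r)\|+o(1).$$

By the Arzelà–Ascoli argument, we may assume that $\phi_n$ converges uniformly to a Lipschitz function $\phi$.

Let $E_{n,j}=\gamma_n^{-1}(P_j)$. After a further extraction, for each $j$ these sets are either all empty, or their closures converge in Hausdorff distance to a compact set $E_j$. For $s,r\in E_j$, passing to the limit gives

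$$
|\phi(s)-\phi(r)-c_j^T(u(s)-u(r))|\le2\eta\|u(s)-u(r)\|.
$$

All but countably many points of $E_j$ are accumulation points of $E_j$. Hence $|\dot\phi-c_j^T\dot u|\le2\eta\|\dot u\|$ almost everywhere on $E_j$, and

$$
|\dot\phi-g(\gamma_n)^T\dot u|\le3\eta\|\dot u\|\quad\text{almost everywhere on }E_{n,j}\cap E_j .
$$

The measure of $E_{n,j}\setminus E_j$ tends to zero, because the $\delta$-neighborhoods of the compact set $E_j$ decrease to $E_j$. There are finitely many $j$, and $\phi_n(T)\to\int_0^T\dot\phi$. So, along the extracted subsequence, the absolute value of (8) has upper limit at most $3\eta\int_0^T\|\dot u\|$. Since $\eta$ and the initial subsequence were arbitrary, (8) follows.

(ii) Choose a finite set $N_n\subset\mathcal K$ such that $\{(z,h_i(z)):z\in N_n\}$ is a $1/n$-net of the closure of the graph of $h_i$. Among the points of $N_n$ within $1/n$ of $x(s)$, let $\gamma_n(s)$ be the first that maximizes $h_i(z)^T\dot x(s)$. Here $\dot x$ is set to zero where it is undefined. Then

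$$
h_i(\gamma_n(s))^T\dot x(s)\ge\max_{d\in D_i(x(s))}d^T\dot x(s)-\|\dot x(s)\|/n .
$$

Apply (i) with $\varepsilon_n=1$ on any interval. The increment of $F_i(x(\cdot))$ over that interval is at least $\int\max_{d\in D_i(x)}d^T\dot x$. Minimizing instead, it is at most $\int\min_{d\in D_i(x)}d^T\dot x$. Both integrands therefore equal the derivative almost everywhere. Sum over $i$. ∎

`Step 3 (The fast loop solves a game):` Fix $T>0$. For each $t$, let $t^+$ be the first index with $\sum_{k=t}^{t^+-1}\rho_k>T$, and set

$$
R_T(t)\triangleq\frac{F(\bar x^{t^+})-F(\bar x^t)+\sum_{k=t}^{t^+-1}\alpha_k\Phi(v^k;\bar x^k)}{\sum_{k=t}^{t^+-1}\alpha_k}.\tag{9}
$$

These ratios are uniformly bounded. Let $C_0=\max\{|\psi(x,d)|:x\in\mathcal K,\ \|d\|\le IL\}$.

**Lemma 4.** *If $t_n\to\infty$ and $\bar x^{t_n}\to x$, then $\limsup_nR_T(t_n)\le\Psi(x)+C_0/T$.*

*Proof.* Pass to a subsequence that attains the upper limit. Assign to the steps $k=t_n,t_n+1,\dots$ consecutive intervals of lengths $\rho_k$. Define step functions $m_n,v_n,H_n,\gamma_{n,i}$ on $[0,T]$ by the values $m^k,v^k,h^{k+1},x_i^{k+1}$ on these intervals.

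After extraction, $v_n\rightharpoonup v$ and $H_n\rightharpoonup H$ weakly in $L^2$, with $v(s)\in\mathcal K$. By (6), we may also assume that $m_n\to m$ uniformly, where

$$
\dot m=H-m .\tag{10}
$$

Throughout the window, $\bar x^k\to x$ and, by (4), $\theta_k/\theta_{t_n}\to1$ uniformly. Lemma 2(4) gives $m(s)\in D(x)$ for all $s$.

By Lemma 2(1), each $(\gamma_{n,i}-\gamma_{n,i}(0))/\theta_{t_n}$ converges uniformly to the same curve $u(s)=\int_0^s(v-x)$. Applying Lemma 3(i) and summing over $i$ yields

$$
\frac{F(\bar x^{t_n^+})-F(\bar x^{t_n})}{\theta_{t_n}}\longrightarrow\int_0^TH^T(v-x)\,ds.\tag{11}
$$

By Lemma 2(3),

$$
\begin{aligned}
\frac1{\theta_{t_n}}\sum_{k=t_n}^{t_n^+-1}\alpha_k\Phi(v^k;\bar x^k)&=\int_0^T\Phi(v_n;x)\,ds+o(1)\\
&\longrightarrow\int_0^T\big[\psi(x,m)-m^T(v-x)\big]ds.
\end{aligned}\tag{12}
$$

Convexity and weak lower semicontinuity show that this limit is at least $\int_0^T\Phi(v;x)$. Hence $v(s)$ attains the minimum defining $\psi(x,m(s))$ for almost every $s$.

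For such an $s$, the function $r\mapsto\psi(x,m(r))-m(r)^T(v(s)-x)$ is maximal at $r=s$. Therefore, almost everywhere,

$$
\tfrac d{ds}\psi(x,m(s))=\dot m(s)^T(v(s)-x).\tag{13}
$$

The denominator of (9) is $(T+o(1))\theta_{t_n}$. Adding (11) and (12), and using (10) and (13), we obtain

$$
T\lim_nR_T(t_n)=\psi(x,m(T))-\psi(x,m(0))+\int_0^T\psi(x,m(s))\,ds\le C_0+T\Psi(x).\qquad∎
$$

The average $m$ need not converge, and individual best responses may point uphill. The lemma bounds their total cost over a window by $C_0$, however long the window is.

### 2.2 Convergence of S-NEXT

Let $s_t=\sum_{k<t}\alpha_k$, and let $X$ be the piecewise linear curve with $X(s_t)=\bar x^t$. A *limit curve* is a locally uniform limit of $X(\sigma_n+\cdot)$ with $\sigma_n\to\infty$. Since $X$ is bounded and Lipschitz, every sequence of such shifts has a convergent subsequence.

**Theorem 5.** *Under A1–A6, the following hold almost surely.*

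*(a)* `[mean dynamics]`: *Every limit curve satisfies, at almost every time,*

$$
x+\dot x\in\arg\min_{z\in\mathcal K}\Big\{\max_{d\in D(x)}d^T(z-x)+G(z)+\tfrac\kappa2\|z-x\|^2\Big\},\qquad
\tfrac d{ds}U(x)\le\Psi(x).\tag{14}
$$

*(b)* `[convergence]`: *The sequence $\{\bar x^t\}$ has a stationary limit point. If the set of values of $U$ at stationary points has empty interior (the Sard condition), then $U(\bar x^t)$ converges and all limit points are stationary.*

*(c)* `[consensus]`: *$\|x_i^t-\bar x^t\|\to0$ and $\|d_i^t-d_j^t\|\to0$ for all $i,j$.*

*Proof.* Part (c) is contained in Lemma 2.

(a) Fix $T$, and cut the iterations into consecutive windows $[t,t^+)$. Their lengths $s_{t^+}-s_t$ tend to zero. Set $R(s)=R_T(t)$ on $[s_t,s_{t^+})$, and $V(s)=v^k$ on $[s_k,s_{k+1})$.

Let $x(\cdot)=\lim X(\sigma_n+\cdot)$ and $0\le s'<s''$. Summing the numerators of (9) gives

$$
F(x(s''))-F(x(s'))+\int_{s'}^{s''}\Phi(V(\sigma_n+s);x(s))\,ds=\int_{s'}^{s''}R(\sigma_n+s)\,ds+o(1).
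$$

On the left, $V(\sigma_n+\cdot)$ converges weakly to $x+\dot x$, which thus lies in $\mathcal K$. On the right, Lemma 4 gives $\limsup_nR(\sigma_n+s)\le\Psi(x(s))+C_0/T$ for every $s$. Use weak lower semicontinuity on the left and Fatou's lemma on the right, and then let $T\to\infty$. Since $s'$ and $s''$ are arbitrary,

$$
\tfrac d{ds}F(x)+\Phi(x+\dot x;x)\le\Psi(x)\quad\text{almost everywhere.}\tag{15}
$$

By Lemma 3(ii), the first term equals $\max_{d\in D(x)}d^T\dot x$. Comparing (15) with (5) proves the inclusion in (14). Since $G$ is convex and Lipschitz, $\frac d{ds}G(x)\le G(x+\dot x)-G(x)$ almost everywhere. Together with (15), this proves the inequality.

(b) Along any limit curve, $\int_0^\infty|\Psi(x(s))|\,ds<\infty$. The curve lies in the compact set of limit points of $\{\bar x^t\}$. By upper semicontinuity, $\Psi$ vanishes somewhere on this set.

The remaining argument is standard [6, 7]. By (14) and upper semicontinuity, $U$ drops immediately along any limit curve that starts at a nonstationary point. Suppose that $U(\bar x^t)$ does not converge. Choose

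$$\liminf U(\bar x^t)<c<c'<\limsup U(\bar x^t),$$

with $c$ not a stationary value. There are times $\sigma_n\to\infty$ at which $U(X)=c$, and after which $U(X)\ge c$ until it reaches $c'$. This passage takes a time bounded away from zero. A limit curve of these shifts starts at a nonstationary point and does not drop below $c$ during that time, which is a contradiction.

Thus $U(\bar x^t)$ converges, and $U$ is constant along every limit curve. Each limit point starts such a curve, so it is stationary. ∎

## 3 Application to Distributed Stochastic Training of ReLU Networks

We now verify A3 and the Sard condition. "Definable" refers to a fixed o-minimal structure on the real field [20]. The structure generated by the exponential contains ReLU, max-pooling, $\tanh$, softmax and the usual losses.

**Proposition 6.** *The following pairs are piecewise linearizable on any compact set $A\subset\mathbb R^n$:*

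1. *a map that is $C^1$ near $A$, with its Jacobian;*
2. *a finite convex function on $\mathbb R^n$, with any selection of subgradients;*
3. *a definable locally Lipschitz function on $\mathbb R^n$, with any selection of Clarke subgradients.*

*The property is preserved by stacking maps. It is also preserved by composition, when $f_2\circ f_1$ is paired with $J_2(f_1(\cdot))J_1(\cdot)$.*

*Proof.* In case 1, use pieces of small diameter. In case 2, use pieces on which $g$ varies by at most $\eta$, together with

$$0\le f(x')-f(x)-g(x)^T(x'-x)\le(g(x')-g(x))^T(x'-x).$$

Case 3 uses two published results.

- Along any Lipschitz arc, at almost every time, $\frac d{ds}f(x(s))=d^T\dot x(s)$ for all $d\in\partial f(x(s))$ [7, Theorem 5.8].
- There is a constant $M$, depending only on $n$, with the following property [21]. Every definable subset of $\mathbb R^n$ is a finite union of sets, inside each of which any two points $x,x'$ are joined by an arc of length at most $M\|x-x'\|$.

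Let $c$ range over a finite $\eta$-net of $g(A)$, and decompose the definable set $\{x:\operatorname{dist}(c,\partial f(x))\le\eta\}$ in this way. Integration along arcs shows that $f(x)-c^Tx$ is $M\eta$-Lipschitz on each part. Intersect the parts with $\{x\in A:\|g(x)-c\|\le\eta\}$. This gives a finite cover of $A$ on which (2) holds with constant $(M+1)\eta$.

For stacking, take a common refinement. For composition, use the pieces $P\cap f_1^{-1}(P')$. On them, the constant in (2) is at most $\eta(\operatorname{Lip}f_1+\sup\|J_2\|)$. ∎

Now let $f_i(x,\xi)$ be the loss of a network with weights $x$ on a mini-batch $\xi$ of bounded data. Assume that it is computed from weights and data by finitely many $C^1$ operations and finite convex operations, such as ReLU, maximum and absolute value. Let $g_i$ be the output of back-propagation, with fixed measurable subgradient rules at the kinks.

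**Corollary 7.** *Under A1 and A4–A6, with i.i.d. mini-batches, Theorem 5 applies to this training problem. Suppose in addition that the dataset is finite, and that the operations, the subgradient rules, $G$ and $\mathcal K$ are definable. Then, almost surely, $U(\bar x^t)$ converges and all limit points are stationary.*

*Proof.* Compactness gives A2. Back-propagation is the composition rule of Proposition 6, which gives A3.

In the definable case, the stationary set is definable, and hence is a finite union of connected $C^1$ manifolds [20]. Take a Lipschitz curve in one of them, and let $d\in D(x(s))$ certify that $x(s)$ is stationary. The function $r\mapsto d^Tx(r)+G(x(r))$ is minimal at $r=s$. By Lemma 3(ii), $\frac d{ds}U(x(s))=0$ almost everywhere. Thus $U$ has finitely many stationary values. ∎

As usual with back-propagation [8], $D$ may be larger than the Clarke subdifferential of $F$. For convex losses with true subgradients, stationary points are global minimizers, and the Sard condition holds for any data distribution.

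**A practical example.** The surrogate used in [1] linearizes the network inside the loss and adds a proximal term. With ReLU units it is discontinuous in the current iterate, so it violates condition F3 of [1]. It does satisfy A4, and Corollary 7 applies.

The corollary also covers $\mathcal K=\mathbb R^p$ with $G(x)=\lambda\|x\|^2$, $\lambda>0$, on the event that the best responses stay bounded. Indeed, the subproblem then has a unique solution, so the run coincides with the run on a ball of large integer radius. At interior points of that ball, the two notions of stationarity agree.

Finally, the choice $I=1$, $\tilde f_1=0$, $G=0$, $\kappa=0$ gives the method of [5]. On a cube or a spectral-norm ball, this is an update of Lion or Muon type with weight decay [22].

## 4 Counterexamples

The following deterministic examples test the hypotheses of Theorem 5. In all of them, $G=0$, $\kappa=0$, and

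$$
\mathcal K=\{(a,b):|a|\le b\le1\},\qquad \tilde f_i(z;x)=g_i(x)^T(z-x)+\tfrac18\|z-x\|^2 .
$$

Unless stated otherwise, $\rho_t=(t+1000)^{-2/3}\le0.01$ and $\alpha_t=\bar\alpha_t\triangleq(t+1000)^{-1}$.

In each example, $\rho_tIy_i^t+(1-\rho_t)d_i^t$ has the form $(q,1)$. We use the implication

$$
|q|\ge\tfrac32\quad\Longrightarrow\quad\hat x_i^t=(-\sigma,1),\qquad\sigma=\operatorname{sgn}q.\tag{16}
$$

Indeed, at this vertex the derivatives of the subproblem along the edge directions $(\sigma,0)$ and $(\sigma,-1)$ are at least $|q|-\frac12$ and $|q|-\frac32$.

Examples 1–3 use the convex function $F(a,b)=b+4|a|$, with $f_i=F/I$ and $g_i=(4\operatorname{sgn}a,1)/I$, where $\operatorname{sgn}0=0$. The origin is the only stationary point. Under A5 and A6, S-NEXT converges to it.

**Example 1 (no averaging).** This is a variant of the example in [12]. Let $I=1$ and $\rho_t\equiv1$, which gives NEXT [2]. While $a^t\ne0$, (16) yields

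$$a^{t+1}=(1-\alpha_t)a^t-\alpha_t\operatorname{sgn}a^t,\qquad 1-b^{t+1}=(1-\alpha_t)(1-b^t).$$

For all but countably many $a^0$, no $a^t$ vanishes, and so $x^t\to(0,1)$. Recursive averaging is therefore needed even when there is no noise.

**Example 2 (irregular step sizes).** Let $I=1$ and $a^0\ne0$. Alternate idle phases, over which $\sum\rho_t\in[3,3.01]$, with active phases, over which $\sum\rho_t\in[0.1,0.11]$. In an idle phase, choose $\alpha_t\in(0,2^{-t})$ so small that $a^t$ keeps its sign. In an active phase, choose $\alpha_t\in[\bar\alpha_t/2,\bar\alpha_t]$ so that $a^{t+1}\ne0$.

Active phases occupy a positive fraction of the iterations. Hence this deterministic sequence satisfies all the step-size conditions of [1].

After an idle phase, the first coordinate of $d^t$ has modulus at least $4-8e^{-3}>3.6$. Thus $|q|\ge3.6-8(0.12)>3/2$ throughout the next active phase. By (16), $1-b^t$ contracts by the factor $1-\alpha_t$ at active steps. It increases by at most $2^{-t}$ at idle steps. So $b^t\to1$, and condition (4) cannot be dropped.

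**Example 3 (time-varying weights).** Let $I=2$. Use exact averaging for $W$ at even $t$, and the identity at odd $t$. Start the agents at $(1,1)$ and $(-1,1)$. They remain mirror images of each other.

As long as agent 1 responds with $(-1,1)$, the first coordinates of $2g_1^t$ and $2y_1^t$ are, respectively,

$$4,\,0,\,-4,\,0,\,-4,\,0,\dots\qquad\text{and}\qquad4,\,-4,\,-8,\,4,\,0,\,4,\,0,\dots$$

Let $\delta_t$ be the first coordinate of $d_1^t$. Then $\delta_t\ge3.8$ for $t\le2$. For even $t\ge2$, the bound $\delta_t\ge1.9$ implies

$$\delta_{t+1}\ge\delta_{t+2}\ge(1-\rho_t)(1.9+2.1\rho_t)\ge1.9 .$$

Hence $q\ge0.99\cdot1.9-0.08>3/2$, and the pattern persists by (16). Thus $\bar x^t=(0,1)$ for all $t$. Periodic communication is harmless for smooth NEXT [2], but here it biases the tracker permanently.

**Example 4 (the chain rule along curves is not enough).** We construct a Lipschitz loss that is $C^\infty$ except at $x^\star=(0,1)$. On it, S-NEXT with exact gradients converges to $x^\star$, which is not Clarke stationary.

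Let $I=1$ and start in the interior of $\mathcal K$. First run (3) with the prescribed outputs $g^t=(4\sigma_t,1)$, where $\sigma_t=(-1)^k$ on the epoch $k^5\le t<(k+1)^5$. The iterates stay in the interior, so $\hat x^t\ne x^t$. We can therefore choose $\alpha_t\in[(1-2^{-t-1})\bar\alpha_t,\bar\alpha_t]$ so that all iterates are distinct. Assumption A6 still holds.

Over epoch $k$, we have $\sum\rho_t\to\infty$ and $\sum\alpha_t\sim5/k$. By (16), $\hat x^t=(-\sigma_t,1)$ on all but a vanishing fraction of the epoch. The alternating first coordinates cancel, so every limit curve solves $\dot x=x^\star-x$. Hence $x^t\to x^\star$.

Now take a smooth compactly supported function $\beta$ with $\nabla\beta(0)=(1,0)$ and $|\partial_b\beta|\le1/8$. Stretching a bump in the $b$ direction gives one. Set

$$
f(x)=b+\sum_t4\sigma_tr_t\,\beta\big((x-x^t)/r_t\big),
$$

where $r_t\to0$ is so small that the supports are disjoint and lie in the interior of $\mathcal K$. Then $f$ is Lipschitz and smooth away from $x^\star$, and $\nabla f(x^t)=g^t$. The sequence above is thus a run of S-NEXT on $f$.

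We have $\partial_bf\ge1/2$ away from $x^\star$, and $\nabla f=(0,1)$ on the rest of the boundary of $\mathcal K$. So the origin is the only Clarke stationary point. Finally, $f$ obeys the chain rule along every Lipschitz curve, since both sides vanish almost everywhere on $\{s:x(s)=x^\star\}$. Thus A3 cannot be replaced by the chain rule of [7–9].

## 5 Conclusions

Recursive averaging enters S-NEXT as a way to reduce noise. We have shown that it also turns single subgradients into the best response to the whole generalized gradient, and that it removes the tracking error caused by kinks. As a result, the unmodified method converges on a broad class of nonsmooth nonconvex problems, including ReLU training.

The result is asymptotic and requires bounded best responses. It does not give a rate, or convergence of the iterates to a single point. Whether a rate can be expressed through the number of pieces in Definition 1 remains open.
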